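\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,xspace}

\newcommand\reading{\texttt{cut-reading algorithm}\xspace}
\newcommand\pruning{\texttt{fan-pruning algorithm}\xspace}
\newcommand\shortcut{\texttt{shortcut algorithm}\xspace}
\newcommand\exchange{\texttt{exchange-balancing algorithm}\xspace}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\oprocend}{\hfill$\bullet$}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Randomized strategies for generating doubly stochastic digraphs over one-way links in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the computation of doubly stochastic weights on a strongly connected digraph when messages travel only in the direction of the edges and no self-loops may be added, a problem left open by Gharesifard and Cort\'es. We consider $n$ synchronous agents who have identifiers, know $n$, and send $O(\log n)$ bits per edge and round. The main contribution is a randomized strategy that, with high probability and in $O(n\log n)$ rounds, decides whether the edges admit positive doubly stochastic weights and finds such weights if they do. All local computations take polynomial time. When zero weights are permitted, $O(n\log^2 n)$ rounds suffice to find a strongly connected doubly stochastic spanning subdigraph whenever there is one. For agents who are not told where their out-edges lead, we show that computing weights takes $\Omega(n)$ rounds even on digraphs of diameter four. On the same digraphs, emulating a single round of two-way communication takes $\Omega(n^2)$ rounds. The strategies rest on an observability theorem: if the in-degrees are at most $d$, then $O(n+nd/k)$ rounds of a random linear iteration reveal to each agent a region around her that is entered through at most $k$ vertices.
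\end{abstract}

\section{Introduction}

Many algorithms for averaging and optimization over a network ask the agents to combine their neighbors' values with doubly stochastic weights~\cite{XB,NO}. On an undirected network with self-loops, such weights can be read off the degrees of adjacent agents. On a digraph without self-loops they need not exist. When they do, the weight of one edge may be dictated by distant parts of the network.

Gharesifard and Cort\'es~\cite{GC} characterized the digraphs that admit positive doubly stochastic weights and gave two strategies for computing them. The first adds self-loops. The second, the load-pushing algorithm, keeps the digraph as it is and takes $O(n^2m)$ steps for $n$ agents and $m$ edges, but sends messages both ways along each edge. They asked whether this can be done using the original digraph alone. They also asked for a procedure that finds a strongly connected, doubly stochasticable spanning subdigraph. The later one-way strategies known to us either rely on self-loops~\cite{DH,CH} or only balance the weights~\cite{RCH,LMS}.

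The difficulty is that the task contains a bipartite perfect matching problem, and augmenting paths traverse every other edge backwards. With two-way links and messages of $O(\log n)$ bits, Ahmadi, Kuhn, and Oshman~\cite{AKO} find a maximum bipartite matching in $O(n\log n)$ rounds; see~\cite{IKY,dV} for general graphs and flows. With one-way links, agents who have identifiers can flood the whole edge list in $O(m)$ rounds, which is quadratic for dense digraphs. One may also try to emulate algorithms in which all parties hear each other. The matching protocol of~\cite{BBEMN} uses $\widetilde O(n)$ bits, but also $\widetilde O(n)$ successive exchanges, each of which would have to cross the network. The flow algorithm of~\cite{FdV} uses $\widetilde O(\sqrt n)$ exchanges of $n$ messages each, which points to about $n^{3/2}$ rounds. We know of no published nearly linear bound for short one-way messages, even for the matching problem.

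This paper answers both questions of~\cite{GC} in nearly linear time, for synchronous randomized agents who have identifiers and know $n$. There are three contributions. First, the \reading lets each agent learn a region around her with a small boundary, using only a linear iteration over a finite field. Second, we show that such a region allows her to discard half of her allowance of in-edges, with no coordination and without losing a fixed perfect matching. Repeating this leads to the \exchange, which decides doubly stochasticability and finds positive weights in $O(n\log n)$ rounds (Theorem~\ref{th:main}). A variant treats zero weights in $O(n\log^2n)$ rounds (Theorem~\ref{th:zero}). Third, we prove that $\Omega(n)$ rounds are necessary, even at diameter four, when the agents do not initially know their out-neighbors (Theorem~\ref{th:lower}). Learning the out-neighbors can take $\Omega(n^2)$ rounds. An agent can therefore weight her out-edges much faster than she can find out where they lead.

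Several ingredients have precedents. Random linear iterations for spreading data come from network coding~\cite{Ho}, and Sundaram and Hadjicostis~\cite{SH} studied them through observability over finite fields. Network codes were used to infer topologies in~\cite{JFD,YJC}. Replacing an unknown model by recorded trajectories follows Willems et al.~\cite{Wi}, and the link between transfer matrices and disjoint paths is due to van der Woude~\cite{vdW}. Our pruning rule is in the spirit of Lov\'asz's theorem~\cite{Lo} that the in-degree of a vertex can be reduced to its connectivity from a root. The central new step is Proposition~\ref{prop:cut}, which locates what remains \emph{unobservable} over a horizon too short for full observability.

Section~\ref{sec:prelim} fixes the notation and the model. Section~\ref{sec:read} proves the observability theorem, and Section~\ref{sec:cover} uses it to find a cycle cover. Section~\ref{sec:ds} constructs the weights. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} lists what remains open.

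\section{Mathematical preliminaries}\label{sec:prelim}

Throughout, $G=(V,E)$ is a strongly connected digraph with $V=\{1,\dots,n\}$, $n\ge2$, and $m=|E|$. An edge $(i,j)$ has \emph{tail} $i$ and \emph{head} $j$. The set $E$ may contain self-loops, but none can be added. For $H\subseteq E$ and $S\subseteq V$, the \emph{boundary} of $S$ is
\[
\partial_H S=\{i\in V\setminus S \mid (i,j)\in H \text{ for some } j\in S\}.
\]
A \emph{cycle cover} is a set of edges containing exactly one edge into, and one edge out of, each vertex. To break ties, we give each pair $(i,j)\in V\times V$ the \emph{price} $c(i,j)=2^{-n(i-1)-j}$. The price of a set of pairs is the sum over its elements. Distinct sets have distinct prices, all smaller than $1$. Prices are never transmitted.

\subsection{Doubly stochastic digraphs and classical tools}

A nonnegative matrix $A=(a_{ij})$ is \emph{doubly stochastic} if all its rows and columns sum to one. Its \emph{support} is $\{(i,j)\mid a_{ij}>0\}$. As in~\cite{GC}, $G$ is \emph{doubly stochasticable} if $E$ is the support of such a matrix. Nonnegative edge weights are \emph{balanced} if the incoming and outgoing weights agree at each vertex. We use four known facts.
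\begin{enumerate}
\item[(F1)] The support of a doubly stochastic matrix contains a cycle cover~\cite{Bi}.
\item[(F2)] For balanced weights, every edge of positive weight lies on a cycle of such edges~\cite{HT}.
\item[(F3)] For vertex sets $Z$ and $Y$ of a digraph, the largest number of vertex-disjoint paths from $Z$ to $Y$ equals the least size of a vertex set meeting all such paths. A single vertex counts as a path (Menger's theorem, see~\cite{Sc}).
\item[(F4)] A nonzero polynomial of total degree $\Delta$ over the prime field $\Fp$ vanishes at a uniformly random point with probability at most $\Delta/p$~\cite{Sz}.
\end{enumerate}

\subsection{The communication model}\label{sec:model}

Each vertex is an agent who knows $n$ and her identifier, and has private random bits. Her out-edges carry the \emph{port} numbers $1,2,\dots$ in an arbitrary order, and she is not told where they lead. In each synchronous round she may send $O(\log n)$ bits along each out-edge, and she sees what arrives on each in-edge. Nothing travels against an edge. The agents \emph{compute} a matrix with support in $E$ if each of them outputs the weight of each of her in-edges and ports.

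An object is \emph{public} if all agents know it. \emph{With high probability} means with probability at least $1-n^{-\gamma}$ for an arbitrary fixed $\gamma>0$, on which implicit constants may depend.

All our strategies begin with a round in which each agent sends her identifier and the port number along each out-edge. The head of an edge then knows its port, and includes it whenever she makes the edge public. After this round, an agent always sends the same message on all her out-edges.

\begin{lemma}[Pooling]\label{le:pool}
There is a set-up of $O(n\log n)$ rounds after which, with high probability, the following operation can be performed any number of times, in $O(n)$ rounds each. Every agent supplies a vector of a common length $O(n)$, whose entries are $O(\log n)$-bit integers or $\infty$, and the entrywise minimum becomes public.
\end{lemma}
\begin{proof}
The set-up uses random delays, as in~\cite{LMR}. Divide time into $2n$ epochs of $O(\log n)$ rounds. Each agent $s$ draws $\tau_s$ uniformly from $\{1,\dots,n\}$ and sends $(s,\tau_s)$ in epoch $\tau_s$. Every other agent relays this pair once, in the epoch after she first hears it. Unless an epoch overflows, an agent at distance $r$ from $s$ sends it in epoch $\tau_s+r$. For a fixed agent and epoch, the number of pairs due is a sum of independent indicators with mean at most $1$. By the Chernoff and union bounds, with high probability no epoch overflows. Agent $1$ then deduces from the arrival times the distance $\delta(v)$ from each $v$ to herself. She floods these $n$ numbers, one behind the other, in $2n$ rounds.

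To pool, agent $v$ sends in round $n-\delta(v)+r$ the index $r$ and the least value of entry $r$ that she holds or has heard. Along a shortest path to agent $1$, these transmissions occur in consecutive rounds. Hence agent $1$ obtains all the minima, and she floods them.
\end{proof}

We assume from now on that the set-up has succeeded. In particular, one pooling lets every agent make $O(\log n)$ bits public.

\begin{remark}[Anonymous agents]
{\rm Agents who only know a bound $\bar n\ge n$ can draw random names of $O(\log\bar n)$ bits and run the $2\bar n$ epochs above. With high probability the names are distinct and reach everybody, which provides $n$ and identifiers in $O(\bar n\log \bar n)$ rounds with messages of $O(\log \bar n)$ bits.\oprocend}
\end{remark}

\section{How much of a digraph can an agent read?}\label{sec:read}

A digraph with in-degrees at most $d$ is described by $nd$ identifiers, and $k$ agents can broadcast that many in $nd/k$ rounds. One may hope that, after this time, only cuts with at most about $k$ vertices can hide anything from a listener. We show that this holds for all listeners at once, although nobody knows the cuts.

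\begin{theorem}[Reading up to a small cut]\label{th:read}
Let $d$ and $1\le k\le n$ be public integers. Let $H\subseteq E$ be such that each agent has at most $d$ in-edges in $H$ and knows which they are. In $O(n+nd/k)$ rounds, with polynomial-time local computation and with high probability, every agent $v$ obtains a set $S_v\ni v$ with $|\partial_HS_v|\le k$, together with all edges of $H$ whose head is in $S_v$.
\end{theorem}

\subsection{The \reading}

Informally, the agents run one linear system many times. In the training runs, half of the state is public, and each agent finds out which coordinates of that half she can recover from what she hears. In the data runs, the same coordinates carry the lists of in-neighbors.

Formally, let $p$ be the least prime above $8n^{\gamma+3}$ and let $R=\lceil 2n/k\rceil$. All random choices are uniform in $\Fp$ and independent. Agent $j$ draws $F_{jj}$, and $F_{ji}$ for each $(i,j)\in H$ with $i\ne j$. The other entries of $F\in\Fp^{n\times n}$ are zero. She also draws $\lambda_j$ and makes it public. With $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, the system is
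\begin{equation}\label{eq:sys}
x(t+1)=Fx(t)+u(t),\qquad u(t+1)=\Lambda u(t).
\end{equation}
Agent $j$ holds $x_j$ and $u_j$. A step takes one round, in which she sends $x_j(t)$ on all her out-edges. She need not know which of them belong to $H$.

Fix an agent $v$. Let $Y$ consist of $v$ and her in-neighbors in $H$, and let the matrix $\Gamma$ select the coordinates in $Y$. Agent $v$ observes $y(t)=\Gamma x(t)$. Let $\Obs$ be the $|Y|R\times 2n$ matrix of the map
\[
(x(0),u(0))\longmapsto (y(0),\dots,y(R-1)).
\]
This matrix is unknown to $v$. The \reading proceeds as follows.
\begin{enumerate}
\item[(i)] \emph{Training runs.} For $a=0,\dots,k-1$, run~\eqref{eq:sys} for $2R$ steps from $u_j(0)=\lambda_j^{aR}$ and a fresh random $x_j(0)=\xi_{j,a}$. For $0\le t<2n$, write $t=aR+\tau$ with $0\le\tau<R$, and let $s_t\in\Fp^{2n}$ be the state of run $a$ at time $\tau$. Its $u$-part is the public vector $(\lambda_j^t)_j$, and $v$ has observed $\Obs s_t$.
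\item[(ii)] \emph{Data runs.} For $b=1,\dots,d$, run~\eqref{eq:sys} for $R$ steps from $x(0)=0$. Here $u_j(0)$ is the identifier of the $b$th in-neighbor of $j$ in $H$, or $0$ if there is none.
\item[(iii)] \emph{Decoding.} Agent $v$ calls $w$ \emph{readable} if some row vector $q$ satisfies
\begin{equation}\label{eq:dec}
q\,(\Obs s_t)=\lambda_w^t,\qquad 0\le t<2n.
\end{equation}
In that case she applies $q$ to her observations of each data run and takes the results as the list of in-neighbors of $w$. She also counts herself as readable.
\item[(iv)] \emph{Cutting.} In the digraph of the decoded edges, $v$ computes a smallest set $X\subseteq V\setminus\{v\}$ meeting all paths from unreadable vertices to $v$. She lets $S_v$ be the set of vertices with a path to $v$ in this digraph that avoids $X$.
\end{enumerate}

\subsection{Correctness of the algorithm}

We first show that the training runs excite the whole state space.

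\begin{lemma}[The training states form a basis]\label{le:basis}
The determinant of $[s_0\ \cdots\ s_{2n-1}]$ is a nonzero polynomial of degree at most $4n^2$ in the variables $F_{ji}$, $\lambda_j$, and $\xi_{j,a}$.
\end{lemma}
\begin{proof}
Each entry has degree at most $2n$. Choose $2n$ distinct elements $\mu_j,\lambda_j$ of $\Fp$, and set $F=\operatorname{diag}(\mu_1,\dots,\mu_n)$ and $\xi_{j,a}=\mu_j^{aR}+\lambda_j^{aR}/(\lambda_j-\mu_j)$. By~\eqref{eq:sys}, the coordinates of $s_t$ are then
\[
x_j=\mu_j^t+\frac{\lambda_j^t}{\lambda_j-\mu_j},\qquad u_j=\lambda_j^t .
\]
Row operations turn the matrix into a Vandermonde matrix with distinct nodes.
\end{proof}

We now regard the random entries of $F$ and the $\lambda_j$ as indeterminates, and let $K$ be the field of rational functions in them over $\Fp$. Let $e_w$ be the row vector of the functional $(x,u)\mapsto u_w$. Define
\[
Z=\{w\in V\mid e_w \text{ is not in the row space of } \Obs \text{ over } K\}.
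\]
This set depends only on $H$, $v$, and $R$.

\begin{proposition}[Unobservable agents lie behind a small cut]\label{prop:cut}
Some set of at most $2n/R$ vertices meets every path of $H$ from $Z$ to $Y$.
\end{proposition}
\begin{proof}
Write a row vector $q\in K^{|Y|R}$ as $(q_0,\dots,q_{R-1})$ with $q_t\in K^{Y}$. With a new indeterminate $z$, define the row vectors
\[
q(z)=\sum_{t<R}q_tz^t,\qquad
\alpha^q=\sum_{t<R}q_t\Gamma F^t,\qquad
\pi^q(z)=\sum_{t<R}\sum_{\tau<t}z^\tau q_t\Gamma F^{t-1-\tau}.
\]
All three are $K$-linear in $q$. Solving~\eqref{eq:sys} gives the first identity below, and telescoping gives the second:
\begin{align}
q\,\Obs\,(x,u)&=\alpha^qx+\sum_{j\in V}\pi^q_j(\lambda_j)\,u_j,\label{eq:one}\\
\pi^q(z)(zI-F)&=q(z)\Gamma-\alpha^q.\label{eq:two}
\end{align}
Let $\mathcal Q=\{q\mid q\,\Obs=0\}$, so that $\dim_K\mathcal Q\ge|Y|R-2n$.

We claim that $\pi^q_w(z)$ is the zero polynomial for all $q\in\mathcal Q$ and $w\in Z$. Fix $w\in Z$, and let $\mathcal Q_w$ be the solution space of
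\[
\alpha^q=0,\qquad \pi^q_j(\lambda_j)=0\quad\text{for all } j\ne w .
\]
By~\eqref{eq:one}, $\mathcal Q\subseteq\mathcal Q_w$. The coefficients of these equations lie in the subfield $K_w$ generated by the indeterminates other than $\lambda_w$. Thus $\mathcal Q_w$ has a $K$-basis with entries in $K_w$. For a vector $q$ of this basis, \eqref{eq:one} gives $q\,\Obs=\pi_w^q(\lambda_w)e_w$, and $w\in Z$ forces $\pi_w^q(\lambda_w)=0$. But $\pi_w^q(z)\in K_w[z]$ and $\lambda_w$ is transcendental over $K_w$, so $\pi^q_w(z)=0$. The claim follows by linearity.

Let $W(z)=\Gamma(zI-F)^{-1}$. For $q\in\mathcal Q$ we have $\alpha^q=0$, so \eqref{eq:two} gives $\pi^q(z)=q(z)W(z)$. By the claim,
\begin{equation}\label{eq:ann}
q(z)\,W_{Y,Z}(z)=0\qquad\text{for all } q\in\mathcal Q,
\end{equation}
where subscripts select rows and columns.

Take $\rho$ vertex-disjoint paths of $H$ from $Z$ to $Y$, with initial vertices $Z'$ and final vertices $Y'$. The matrix $W_{Y',Z'}(z)$ is nonsingular over $K(z)$. Indeed, set $F_{ji}=1$ for the edges $(i,j)$ of the paths and all other entries to $0$. Up to the order of its rows, the matrix becomes diagonal, with entry $z^{-r-1}$ for a path with $r$ edges. Hence the corresponding minor of the adjugate of $zI-F$ is a nonzero polynomial.

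By~\eqref{eq:ann}, a vector $q\in\mathcal Q$ for which $q(z)$ vanishes outside $Y'$ must therefore be zero. It follows that
\[
|Y|R-2n\le\dim_K\mathcal Q\le(|Y|-\rho)R .
\]
Thus $\rho\le2n/R$, and (F3) completes the proof.
\end{proof}

\emph{Proof of Theorem~\ref{th:read}.}
Since $R\le3n/k$, the runs take $2Rk+Rd=O(n+nd/k)$ rounds. The local work consists of solving linear systems and finding a minimum vertex cut.

For each agent $v$, fix a nonzero minor of her matrix $\Obs$ whose size is the rank of $\Obs$ over $K$. Its degree is at most $2nR\le4n^2$. By (F4), these $n$ minors and the determinant in Lemma~\ref{le:basis} are all nonzero at the random point, except with probability $4n^2(n+1)/p\le n^{-\gamma}$. Assume that they are.

Since the $s_t$ form a basis, \eqref{eq:dec} is equivalent to $q\,\Obs=e_w$. Every decoded list is therefore correct. If $w\notin Z$, appending $e_w$ to $\Obs$ does not raise the rank over $K$. Evaluation cannot raise a rank and has preserved that of $\Obs$, so $e_w$ remains in the row space. Thus all unreadable vertices are in $Z\setminus\{v\}$.

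Let $X_0$ be the set given by Proposition~\ref{prop:cut}, so that $|X_0|\le k$. A simple path from an unreadable vertex to $v$ visits $Y$ one step before its end, and hence meets $X_0\setminus\{v\}$. The set $X$ of step (iv) therefore has at most $k$ elements. Finally, all vertices of $S_v$ are readable, so $v$ knows all edges of $H$ with head in $S_v$, and $\partial_HS_v\subseteq X$.\endproof

\section{A strategy for finding a cycle cover}\label{sec:cover}

Theorem~\ref{th:read} costs $O(n)$ rounds when $k$ is proportional to $d$. We exploit this by halving the bound on the in-degrees repeatedly.

\subsection{The halving scheme}\label{sec:halve}

Let $L=\lceil\log_2n\rceil$, $d_\ell=2^{L-\ell+1}$, $k_\ell=d_\ell/2-1$, and $H_1=E$. Phase $\ell\in\{1,\dots,L-1\}$ has two steps:
\begin{enumerate}
\item[(i)] the agents run the \reading on $H_\ell$ with parameters $d_\ell$, $k_\ell$ and fresh random choices;
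\item[(ii)] each agent $v$ applies a \emph{selection rule} to what she has read, and keeps at most $k_\ell+1$ of her in-edges in $H_\ell$. The edges kept form $H_{\ell+1}$.
\end{enumerate}
By induction, the in-degrees of $H_\ell$ are at most $d_\ell$. In phase $L$ they are at most two, and the agents make $H_L$ public. Since $1\le k_\ell\le n$ and $d_\ell\le4k_\ell$ for $\ell<L$, the scheme takes $O(n\log n)$ rounds. With high probability all its readings succeed, and we assume this below.

\subsection{The \pruning}

Let $v\in S\subseteq V$. A \emph{fan} for $(H,S,v)$ is a set $N\subseteq H$ of edges with heads in $S$ and distinct tails, such that each vertex of $S\setminus\{v\}$ is the head of exactly one edge of $N$. Any number of its edges may enter $v$. The \emph{best fan} is the one of least price among those of largest cardinality. Finding it is a minimum-cost flow problem, solvable in polynomial time~\cite{Sc}.

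The \pruning is the halving scheme with the following rule: $v$ keeps those of her in-edges that lie in the best fan for $(H_\ell,S_v,v)$, and none if there is no fan. At the end, every agent computes the cycle cover of least price in $H_L$, if there is one. The next result explains why the agents need not coordinate their choices.

\begin{lemma}[The best fan contains the right edge]\label{le:fan}
At most $|\partial_HS|+1$ edges of a fan for $(H,S,v)$ enter $v$. If $H$ contains the cycle cover $M$ of least price in $G$, then the best fan exists and contains the edge of $M$ entering $v$.
\end{lemma}
\begin{proof}
The tails of a fan are distinct elements of $S\cup\partial_HS$, and exactly $|S|-1$ of its edges enter $S\setminus\{v\}$. This proves the first statement.

The edges of $M$ with head in $S$ form a fan, so the best fan $N$ exists. Suppose it misses the edge of $M$ entering $v$. Set $j_0=v$. Given $j_r$, let $(i_r,j_r)$ be the edge of $M$ entering it, and let $(i_r,j_{r+1})$ be the edge of $N$ leaving $i_r$. Stop if there is no such edge of $N$, or if $j_{r+1}=v$. A vertex $j_r\ne v$ has a unique in-edge in $N$, so it determines $i_{r-1}$ and hence $j_{r-1}$. No vertex can therefore repeat before $v$ does, and the process stops. Let $P\subseteq M$ and $Q\subseteq N$ be the sets of edges encountered.

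If the last $i_r$ is not a tail in $N$, then $(N\setminus Q)\cup P$ is a fan with $|N|+1$ edges, which is impossible. Otherwise, $P$ and $Q$ have the same tails and the same heads. Then $(N\setminus Q)\cup P$ is a fan with $|N|$ edges, and $(M\setminus P)\cup Q$ is a cycle cover. Since $(i_0,v)\in P\setminus Q$, the prices of $P$ and $Q$ differ. One of the two exchanges thus lowers the price, contradicting the choice of $N$ or of $M$.
\end{proof}

\begin{theorem}[Convergence of the \pruning]\label{th:cover}
With high probability, in $O(n\log n)$ rounds, either a cycle cover of $G$ becomes public or all agents correctly announce that there is none.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:fan}, the rule keeps at most $k_\ell+1$ edges per agent. If $G$ has a cycle cover, the same lemma shows inductively that the one of least price lies in every $H_\ell$. If $G$ has none, neither does $H_L\subseteq E$.
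\end{proof}

\begin{example}[Pruning behind a bottleneck]
{\rm Let $E$ consist of $(n,1)$ and all pairs $(i,j)$ with $i<j$. For $1<v<n$, the set $S=\{1,\dots,v\}$ has boundary $\{n\}$. The best fan is $\{(n,1),(1,2),\dots,(v-1,v)\}$. An agent $v$ who has read $S$ keeps one of her $v-1$ in-edges, knowing nothing about the edges into $v+1,\dots,n$.\oprocend}
\end{example}

\section{Strategies for assigning doubly stochastic weights}\label{sec:ds}

A cycle cover gives a doubly stochastic matrix with only $n$ positive entries. We now spread weight onto the other edges.

\subsection{The exchange digraph}

Let $M$ be a public cycle cover, and let $\sigma$ be the permutation with $M=\{(i,\sigma(i))\mid i\in V\}$. To each edge $e=(i,j)\in E\setminus M$ associate the \emph{arc} $\hat e=(\sigma(i),j)$, and write $\widehat U=\{\hat e\mid e\in U\setminus M\}$. The \emph{exchange digraph} is $G_M=(V,\widehat E)$; the construction goes back to Dulmage and Mendelsohn~\cite{DM}. Each agent knows the arcs that enter her, but arcs are not communication links.

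\begin{lemma}[Edges that can carry weight]\label{le:nec}
Let $A$ be doubly stochastic with support in $E$. If $e\notin M$ is in the support of $A$, then $\hat e$ lies on a cycle of $G_M$.
\end{lemma}
\begin{proof}
Give each arc $\hat e$ the weight $a_e$. By the sums of row $i$ and column $\sigma(i)$, the outgoing and incoming weights at $\sigma(i)$ both equal $1-a_{i\sigma(i)}$. Now apply (F2).
\end{proof}

\begin{lemma}[Balancing on a sparse set of arcs]\label{le:bal}
Let $\mathcal P$ be a partition of $V$ and $T\subseteq U\subseteq E\setminus M$. Suppose that each arc of $\widehat U$ has both ends in one part, and that $\widehat T$ makes each part strongly connected. For every integer $C>|U|$ there is a doubly stochastic matrix with support $M\cup U$ whose entries are integer multiples of $1/C$, equal to $1/C$ on $U\setminus T$. Its entries on $M\cup T$ are computable in polynomial time from $M$, $T$, $\mathcal P$, $C$, and the in- and out-degrees of $\widehat U$.
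\end{lemma}
\begin{proof}
Put weight $1$ on each arc of $\widehat U$, and let $\omega(x)$ be the in-degree of $x$ in $\widehat U$ minus its out-degree. These imbalances sum to zero on each part. By a fixed rule, pair each unit of positive imbalance with a unit of negative imbalance in the same part, and add $1$ along a simple path of $\widehat T$ from the former to the latter. The resulting weights $f$ are balanced positive integers.

Let $\phi(j)$ be the weight entering $j$. A simple path that starts at $j$ does not enter $j$, and the number of paths starting at $x$ is at most the in-degree of $x$ in $\widehat U$. Hence $\phi(j)$ is at most the sum of all these in-degrees, which is $|U|<C$. Define
\[
a_e=\frac{f(\hat e)}{C}\quad(e\in U),\qquad a_{i\sigma(i)}=1-\frac{\phi(\sigma(i))}{C}\quad(i\in V).
\]
These numbers are positive. The edges of $U$ contribute $\phi(j)/C$ to column $j$ and, by balance, $\phi(\sigma(i))/C$ to row $i$. All rows and columns therefore sum to one.
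\end{proof}

\subsection{The \shortcut}

To find a set $T$, the agents must search $G_M$ both forwards and backwards. A direct search might need $n$ poolings. A second pass of the halving scheme reduces this number to $L$.

Give each arc $(x,y)$ the length $1+c(x,y)$. Shortest paths are then unique and use the least possible number of arcs, which we denote by $\dist(x,y)$. In phase $\ell<L$, an arc is \emph{visible} to $v$ if it belongs to $\widehat H_\ell$ and its head is in $S_v$. A \emph{gate} of $v$ is a vertex outside $S_v$ that is the tail of a visible arc. In phase $L$, all arcs of $\widehat H_L$ are visible to everybody.

The \shortcut runs the halving scheme afresh from $H_1=E$, with the following rule. Agent $v$ keeps her in-edge in $M$. For each gate from which visible arcs lead to $v$, she also keeps the edge whose arc is last on the shortest such path. In addition, she records for every $x\in V$ the least number $h(x,v)$ of arcs on a path from $x$ to $v$ that is entirely visible to her in some phase. Here $h(v,v)=0$, and $h(x,v)=\infty$ if there is no such path. Clearly $h\ge\dist$.

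\begin{lemma}[Logarithmically many shortcuts suffice]\label{le:short}
The rule keeps at most $k_\ell+1$ edges per agent. If $x$ reaches $y$ in $G_M$, there are vertices $x=x_0,x_1,\dots,x_L=y$ on the shortest path from $x$ to $y$ such that
\[
\sum_{\ell=1}^Lh(x_{\ell-1},x_\ell)=\dist(x,y).
\]
\end{lemma}
\begin{proof}
Let $J\subseteq S_v\cup\partial_{H_\ell}S_v$ be the set of tails of the edges of $H_\ell$ with head in $S_v$. Since $M\subseteq H_\ell$, we have $S_v\subseteq\sigma(J)$. The gates lie in $\sigma(J)\setminus S_v$, so there are at most $|J|-|S_v|\le k_\ell$ of them.

Let $P$ be the shortest path from $x$ to $y$, and write $P[a,b]$ for its subpaths. We choose the $x_\ell$ so that $P[x_{\ell-1},y]\subseteq\widehat H_\ell$ and $P[x_{\ell-1},x_\ell]$ is visible to $x_\ell$ in phase $\ell$. The inclusion holds for $\ell=1$. Suppose it holds for some $\ell<L$. If all arcs of $P[x_{\ell-1},y]$ survive phase $\ell$, put $x_\ell=x_{\ell-1}$. Otherwise, let $x_\ell=v$ be the head of the last one that is discarded. In both cases $P[x_\ell,y]\subseteq\widehat H_{\ell+1}$.

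In the second case, suppose that $P[x_{\ell-1},v]$ has a vertex outside $S_v$, and let $b$ be the last one. Then $b$ is a gate and $P[b,v]$ is visible to $v$. It is the shortest path from $b$ to $v$ in all of $G_M$, so $v$ keeps its last arc, a contradiction. Hence $P[x_{\ell-1},v]$ is visible to $v$. Finally, $P[x_{L-1},y]$ is visible to $y$ in phase $L$. The sum is thus at most $\dist(x,y)$, and $h\ge\dist$ gives equality.
\end{proof}

Write $x\preceq y$ if $x$ reaches $y$ in $G_M$, which includes $x=y$. A partition of $V$ is \emph{convex} if, whenever $x\preceq z\preceq y$ and $x,y$ lie in one part, $z$ lies in that part too. The partitions into weakly and into strongly connected components are convex.

\begin{corollary}[Searching in both directions]\label{co:search}
Suppose the \shortcut has been run. Let a convex partition, a number $\theta\in\{0,1\}$, and a function $g:V\to\{0,\dots,n,\infty\}$ be public. Then the functions
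\[
g^+(y)=\min_{x\preceq y}\{g(x)+\theta\dist(x,y)\},\qquad
g^-(x)=\min_{y\succeq x}\{g(y)+\theta\dist(x,y)\},
\]
with $x$ and $y$ restricted to a common part, can be made public in $O(n\log n)$ rounds.
\end{corollary}
\begin{proof}
Start from $g$ and perform $L$ poolings. In each, agent $v$ considers all $x$ in her part with $h(x,v)<\infty$. For $g^+$, she proposes for entry $v$ the minimum over these $x$ of the current value at $x$ plus $\theta h(x,v)$. For $g^-$, she proposes for each such entry $x$ the current value at $v$ plus $\theta h(x,v)$. No value falls below its target, because $h\ge\dist$. Every value attains its target, by Lemma~\ref{le:short} and convexity.
\end{proof}

\begin{corollary}[Sparse connecting sets]\label{co:tree}
Suppose the \shortcut has been run and a convex partition is public. In $O(n\log n)$ rounds, the agents can decide whether every part is strongly connected in $G_M$. If so, they can make public a set $T\subseteq E\setminus M$ of at most $2n-2$ edges whose arcs lie within parts and make each part strongly connected.
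\end{corollary}
\begin{proof}
Call the least vertex of each part its root. Apply Corollary~\ref{co:search} with $\theta=1$, taking $g=0$ at the roots and $g=\infty$ elsewhere. The parts are strongly connected if and only if $g^+$ and $g^-$ are finite. In that case, select for each non-root $x$ an arc $(w,x)$ with $g^+(w)=g^+(x)-1$ and an arc $(x,w')$ with $g^-(w')=g^-(x)-1$, both within its part. This takes one pooling, in which heads propose the corresponding edges, encoded as integers. The selected arcs contain a tree out of, and a tree into, each root, both spanning its part.
\end{proof}

\subsection{The \exchange}

We can now assemble the main strategy. After the set-up of Lemma~\ref{le:pool}, the agents
\begin{enumerate}
\item[(i)] run the \pruning to obtain $M$, and reject $G$ if it has no cycle cover;
\item[(ii)] run the \shortcut;
\item[(iii)] compute the partition $\mathcal P$ of $G_M$ into weakly connected components;
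\item[(iv)] apply Corollary~\ref{co:tree} to $\mathcal P$ to obtain $T$, and reject $G$ if some part is not strongly connected;
\item[(v)] make their in- and out-degrees public, and apply Lemma~\ref{le:bal} with $U=E\setminus M$ and $C=m-n+1$.
\end{enumerate}

\begin{theorem}[Doubly stochastic weights over one-way links]\label{th:main}
Let $G$ be strongly connected. In the model of Section~\ref{sec:model}, the \exchange takes $O(n\log n)$ rounds and polynomial-time local computation, and with high probability the following holds. If $G$ is not doubly stochasticable, all agents reject it. Otherwise, they compute a doubly stochastic matrix with support exactly $E$, whose entries are integer multiples of $1/(m-n+1)$.
\end{theorem}
\begin{proof}
Step (iii) is Bor\r{u}vka's merging procedure. Start from singletons and keep the current partition public. For each arc joining two sets, its head proposes to each of them the name of the other. One pooling selects an adjacent set for every set that has one, and all agents merge accordingly. The number of sets that are not yet components at least halves, so $L$ poolings suffice. The bounds on the other steps were proved above.

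A rejection in step (i) is correct by (F1). If $G$ is doubly stochasticable, Lemma~\ref{le:nec} puts every arc of $G_M$ on a cycle, so each weakly connected component is strongly connected. A rejection in step (iv) is therefore correct too.

If there is no rejection, the hypotheses of Lemma~\ref{le:bal} hold with $|U|=m-n$. The in-degree of $j$ in $G_M$ is one less than in $G$, and the out-degree of $\sigma(i)$ in $G_M$ is one less than that of $i$ in $G$. All agents thus compute the same weights on $M\cup T$. These edges are public together with their ports, and every other edge has weight $1/C$. Hence each agent knows the weights of all her in-edges and ports.
\end{proof}

Any larger integer $C$ can be used in step (v). Multiplying the weights by $C$ gives a $C$-regular assignment in the sense of~\cite{GC}. The range $C\ge m-n+1$ is the one for which that paper guarantees that load-pushing decides doubly stochasticability.

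\begin{example}[Execution of the \exchange]
{\rm Let $n=4$ and let $E$ consist of $M=\{(1,2),(2,4),(4,3),(3,1)\}$ and the edges $(2,3)$, $(3,4)$, $(4,1)$. Their arcs are $(4,3)$, $(1,4)$, $(3,1)$, so $G_M$ is a cycle together with the isolated vertex $2$. With $C=4$, these three edges get weight $1/4$, the edge $(1,2)$ gets weight $1$, and the other edges of $M$ get weight $3/4$. Adding the edge $(1,3)$ would create the arc $(2,3)$, which lies on no cycle, and step (iv) would reject the digraph.\oprocend}
\end{example}

\subsection{Weight assignments with zero entries}

When some weights may vanish, the agents need the strongly connected components of $G_M$. We find them with random pivots, following ideas from parallel algorithms~\cite{FHP,Su,Fi}.

\begin{lemma}[Strongly connected components]\label{le:scc}
After the \shortcut, the strongly connected components of $G_M$ can be made public in $O(n\log^2n)$ rounds, with high probability.
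\end{lemma}
\begin{proof}
We refine a public convex partition, starting from $\{V\}$. Call two vertices \emph{comparable} if one reaches the other, and write $x\prec y$ if $x\preceq y$ but not $y\preceq x$. In each iteration, agent $1$ makes public a uniformly random ordering of $V$. The \emph{pivot} of $x$ is the first vertex $w$ of its part that is comparable with $x$. Its \emph{type} records whether $w\prec x$, $x\prec w$, or both lie in one component. Corollary~\ref{co:search}, with $\theta=0$ and $g$ the position in the ordering, gives the first ancestor and the first descendant of $x$ in its part. These determine the pivot and the type. We split each part according to these two labels.

Convexity is preserved. Indeed, let $x\preceq z\preceq y$, where $x$ and $y$ have the same pivot $w$ and the same type. Then $z$ is in their old part, and it stands in the same relation to $w$ as they do. Any vertex comparable with $z$ is comparable with $x$ or $y$, so $w$ is also the pivot of $z$.

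Fix $x$. Let its part contain $a$ vertices $y\prec x$ and $b$ vertices $y\succ x$, and suppose $a+b>0$. The pivot $w$ of $x$ is uniform on a set of more than $a+b$ vertices. We count the pairs $(w,y)$ for which one of these vertices $y$ stays in the part of $x$. If $w$ is in the component of $x$, there are none. If $w\prec x$ and $y\prec x$, then staying requires $w\prec y$, which holds for at most $a^2/2$ pairs. Likewise, at most $b^2/2$ pairs have $w\succ x$ and $y\succ x$. The total is at most
\[
\tfrac12a^2+\tfrac12b^2+2ab\le\tfrac34(a+b)^2 .
\]
So an iteration multiplies the expectation of $a+b$ by at most $3/4$. After $O(\log n)$ iterations, with high probability $a+b=0$ for every $x$. One more iteration then yields exactly the strongly connected components.
\end{proof}

\begin{theorem}[Doubly stochastic spanning subdigraphs]\label{th:zero}
Let $G$ be strongly connected. In the model of Section~\ref{sec:model}, with high probability, the agents can decide in $O(n\log^2n)$ rounds whether $G$ has a strongly connected, doubly stochasticable spanning subdigraph. If so, they compute a doubly stochastic matrix whose support is such a subdigraph, with at most $3n-2$ edges, each of weight at least $1/(2n-1)$. Local computations take polynomial time.
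\end{theorem}
\begin{proof}
If $G$ has no cycle cover, the answer is negative by (F1). Otherwise, find $M$, run the \shortcut, and apply Corollary~\ref{co:tree} to the partition given by Lemma~\ref{le:scc}. Lemma~\ref{le:bal}, with $U=T$ and $C=2n-1$, gives a public doubly stochastic matrix with support $M\cup T$. The agents answer positively if and only if this support is strongly connected.

It remains to justify a negative answer. Suppose some doubly stochastic $A$ has strongly connected support in $E$, and let $(i,j)\notin M$ be in that support. By Lemma~\ref{le:nec}, $\sigma(i)$ and $j$ lie in one component of $G_M$, so a path of $\widehat T$ joins them. The two ends of any arc of $\widehat T$ have a common in-neighbor in $M\cup T$. Hence $i$, $\sigma(i)$, and $j$ lie in one weakly connected component of $(V,M\cup T)$. It follows that this digraph is weakly connected and, by (F2), strongly connected.
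\end{proof}

\section{How many rounds are necessary?}\label{sec:lower}

Deciding doubly stochasticability takes $\Omega(n)$ rounds in the worst case for a simple reason. The cycle $1\to2\to\dots\to n\to1$ loses the property when the edge $(1,3)$ is added, and agent $n$ cannot notice the change in fewer than $n-3$ rounds. The next result shows that computing weights remains this costly when all distances are short. It also shows that Theorem~\ref{th:main} cannot be obtained from a general emulation of two-way links.

\begin{theorem}[Lower bounds at constant diameter]\label{th:lower}
For every $\nu\ge5$ there is a doubly stochasticable digraph of order $n=2\nu+2$ and diameter at most four with the following properties. Consider strategies that run for $r$ rounds, send at most $B$ bits per edge and round, and succeed with probability at least $1/2$ for every numbering of the ports.
\begin{enumerate}
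\item[(i)] Computing a doubly stochastic matrix with support in $E$ requires
\[
r\ge\frac{(\nu-4)\log_2(\nu+1)-1}{2B+2}.
\]
\item[(ii)] Letting each agent output the identifier behind each of her ports requires
\[
r\ge\frac{\nu\log_2((\nu+1)!)-1}{2B+2}.
\]
\end{enumerate}
For $B=O(\log n)$, these bounds are $\Omega(n)$ and $\Omega(n^2)$.
\end{theorem}
\begin{proof}
Take three disjoint cycles $(x_1,\dots,x_\nu)$, $(y_1,\dots,y_\nu)$, and $(u,u')$, with indices modulo $\nu$. Add all edges $(x_i,y_j)$, $(y_j,u)$, $(u',x_i)$, and $(u',y_j)$. The diameter is at most four. The three cycles form a cycle cover. So does each cycle
\[
(x_i,y_j,y_{j+1},\dots,y_{j-1},u,u',x_{i+1},\dots,x_{i-1}),
\]
and so does $(x_1,\dots,x_\nu)$ together with any $(y_j,\dots,y_{j-1},u,u')$. These covers use every edge. Averaging their permutation matrices shows that the digraph is doubly stochasticable.

We vary only the ports of the $x_i$, over a family of numberings specified below. By averaging, the random bits can be fixed so that the strategy succeeds on at least half of the family. Call the sequence of messages on $(u,u')$ and $(x_\nu,x_1)$ the \emph{transcript}. There are at most $2^{(2B+2)r}$ transcripts. The only in-neighbor of $u'$ is $u$, and those of $x_i$ are $u'$ and $x_{i-1}$. By induction on $i$, the transcript and the numberings at $x_1,\dots,x_{i-1}$ therefore determine everything $x_i$ receives, and hence her output.

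For (ii), use all $((\nu+1)!)^\nu$ numberings. A successful one can be reconstructed from its transcript, one agent at a time. Thus $\frac12((\nu+1)!)^\nu\le2^{(2B+2)r}$.

For (i), choose the port of $(x_i,x_{i+1})$ freely for each $i$, and assign the other ports to $y_1,\dots,y_\nu$ in order. This gives $(\nu+1)^\nu$ numberings. In a doubly stochastic matrix, the weight leaving $\{x_1,\dots,x_\nu\}$ equals the weight entering it. The latter comes from $u'$ and is at most $1$. Hence $(x_i,x_{i+1})$ has weight above $1/2$ for all but at most two indices $i$, and is then the unique heaviest port of $x_i$. A successful numbering can thus be reconstructed from its transcript, two indices, and the two ports at those indices. This gives $\frac12(\nu+1)^\nu\le2^{(2B+2)r}(\nu+1)^4$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Synchronous randomized agents who have identifiers and know $n$ need neither reverse links nor added self-loops to find doubly stochastic weights quickly. With messages of $O(\log n)$ bits, the worst-case number of rounds lies between $\Omega(n)$ and $O(n\log n)$. One more logarithmic factor suffices when zero weights are allowed and strong connectivity must be kept. Both strategies alternate between reading the network up to a small cut and discarding the edges that the cut makes unnecessary.

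Several questions remain. We have not closed the logarithmic gap, and we do not know whether randomization can be avoided in nearly linear time. Our agents use polynomial memory, and it would be useful to reduce it to a few words per incident edge. Finally, we do not compute the least common denominator of a positive doubly stochastic assignment, which is the DS-character of~\cite{GC}. Its complexity over one-way links is left open.

\end{document}
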